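# When Are Stationary Points of the Variance-Regularized Inf-Projection Problem Globally Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-based regularization can be written as a non-convex inf-projection problem, for which stochastic algorithms are known to find stationary points. We determine when these points are global minimizers. Suppose there are $n$ examples, each with loss at most $B$ at the zero model. For convex margin losses, multi-class cross-entropy and least squares, every stationary point is a global minimizer if the regularization parameter satisfies $\lambda\le n/((n-1)B)$. No bound on the features or the model is needed, and the threshold is exact for every $n$. For logistic regression with any fixed $\lambda>1/\ln 2$, gradient flow can misclassify all but two points of a separable data set, and approximating the optimal value is NP-hard. For the non-convex truncated logistic loss with truncation level $\alpha$, the variance penalty removes spurious stationary points. None is left for $\lambda$ between about $0.44\,n/\alpha^2$ and the same upper threshold, and the constant in this lower bound cannot be improved uniformly in $\lambda$.

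## 1 Introduction

We consider the inf-projection form of variance-based regularization,

$$
\min_{\theta\in\Theta}F(\theta):=\min_{y\ge0}f(\theta,y),\qquad f(\theta,y)=\frac1n\sum_{i=1}^n\Big[l_i(\theta)+\frac\lambda2\big(l_i(\theta)-y\big)^2\Big],\tag{1}
$$

where $\Theta\subseteq\mathbb R^d$ is closed, convex and contains $0$, $l_i\ge0$ is the loss on the $i$-th example, and $\lambda>0$. Thus $F$ is the mean of the losses plus $\lambda/2$ times their variance. Yan et al. (2020) derived (1) from the sample variance penalization of Maurer and Pontil (2009). They proposed it as a scalable alternative to the min-max formulation of Duchi and Namkoong (2019). Their algorithms, MSPG and St-SPG, find an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples, but nothing is guaranteed about the value of $F$ there. Their experiments use two kinds of loss.

**Convex losses.** With the logistic loss, $F$ can be non-convex for every $\lambda>0$. The mean-variance functional is monotone only where no loss lies more than $1/\lambda$ below the mean (Maccheroni et al., 2009). On that region it agrees with a $\chi^2$ distributionally robust objective (Duchi and Namkoong, 2019). Hence $F$ is convex if $\lambda\sup_{i,\theta\in\Theta}l_i(\theta)\le1$ (Levy et al., 2020, Appendix A.1.4). For features of norm $G$ and models of norm $R$, this asks for $\lambda\lesssim1/(GR)$, and it gives nothing when $\Theta=\mathbb R^d$. On the negative side, mean-variance optimization is NP-hard for stochastic programs (Ahmed, 2006) and for Markov decision processes (Mannor and Tsitsiklis, 2011). These results do not say at which $\lambda$ a given learning problem becomes difficult.

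**Truncated losses.** Replacing a loss $\ell$ by $\alpha\ln(1+\ell/\alpha)$ limits the influence of outliers (Xu et al., 2019). The problem is then non-convex even without the variance term. Yan et al. (2020) use this loss with $\alpha=\sqrt{10n}$. We know of no global guarantee for the resulting problem.

**Table 1.** Values of $\lambda$ for which every stationary point is a global minimizer on every data set of size $n$. Here $\lambda_*=n/((n-1)B)$ and $\omega_0=0.4405\ldots$. The lower bound in the last row is asymptotic; Theorem 5 gives the finite version.

| Loss | $B$ | Guaranteed range | Sharpness |
|---|---|---|---|
| Convex margin loss $\phi$ with $\phi(+\infty)=0$ | $\phi(0)$ | $\lambda\le\lambda_*$ | exact; NP-hard for fixed $\lambda>1/B$ |
| $K$-class cross-entropy | $\ln K$ | $\lambda\le\lambda_*$ | exact |
| Least squares | bound on squared responses | $\lambda\le\lambda_*$ | exact |
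| Truncated logistic | $\alpha\ln(1+\frac{\ln2}\alpha)$ | $\omega_0n/\alpha^2\lesssim\lambda\le\lambda_*$ | upper end exact; $\omega_0$ is the best uniform constant |

A first idea is to restrict the problem to a sublevel set on which $F$ is convex. However, a stationarity guarantee does not say in which sublevel set the output lies. Moreover, general convex losses can have bad local minimizers for every $\lambda>0$ (Section 3). The question we address is therefore: *for which $\lambda$ is every stationary point of (1) a global minimizer, whatever the data?* **Our contributions** are as follows.

- First, we prove that this holds for $\lambda\le\lambda_*$ for the convex losses in Table 1. For cross-entropy, a quantitative version turns stationarity guarantees into global ones. For networks with a linear last layer, (1) has the same stationary points as the penalized min-max formulation.
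- Second, we show that the threshold is exact and that the failure beyond it is abrupt. For logistic regression, its limit $1/\ln2$ also separates polynomial time from NP-hardness.
- Third, we show that for the truncated logistic loss the two sources of non-convexity cancel on an explicit window of $\lambda$.

To our knowledge, these are (i) the first such guarantees that do not deteriorate with the size of the features or the domain, and (ii) the first exact tractability threshold for variance-regularized logistic regression.

## 2 Preliminaries

Throughout, $n\ge2$ and the losses are continuously differentiable. For $u\in\mathbb R^n$, let $\mathrm E_n[u]=\frac1n\sum_iu_i$ and $\mathrm{Var}_n(u)=\mathrm E_n[u^2]-\mathrm E_n[u]^2$. Operations on vectors are entrywise, and $u_+,u_-\ge0$ are the positive and negative parts. At a point $\theta$, define

$$
c=\mathrm E_n[l]-1/\lambda,\qquad w_i=\lambda(l_i-c),\qquad H_i=l_i-\langle\nabla l_i,\theta\rangle .
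$$

We call $w_i$ the *weight* of example $i$. The weights satisfy $\mathrm E_n[w]=1$, but they may be negative. The number $H_i$ is the value at the origin of the tangent plane of $l_i$ at $\theta$. Expanding squares gives the following identities.

**Lemma 1.** *Let $\delta_i=l_i(\theta')-l_i(\theta)$, and let $w$ be the weights at $\theta$. Then $\nabla F(\theta)=\mathrm E_n[w\nabla l]$ and*

$$
F(\theta')-F(\theta)=\mathrm E_n[w\delta]+\tfrac\lambda2\mathrm{Var}_n(\delta),\tag{2}
$$

$$
F(\theta)=\min_{c'\in\mathbb R}\Big\{c'+\tfrac1{2\lambda}+\tfrac\lambda2\mathrm E_n[(l-c')^2]\Big\},\tag{3}
$$

*where the minimum is attained at $c'=c$.*

**Definition 1.** A point $\theta\in\Theta$ is *stationary* if $\langle\nabla F(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. A stationary point is *spurious* if it is not a global minimizer of $F$ on $\Theta$.

**Assumption 1.** The losses $l_i:\mathbb R^d\to[0,\infty)$ are convex, and one of the following holds for some $B>0$:

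(a) $|H_i(\theta)|\le B$ for all $i$ and $\theta$;

(b) $l_i(\theta)=\phi(\langle a_i,\theta\rangle)$, where $\phi\ge0$ is convex, differentiable and non-increasing, and $\phi(0)=B$;

(c) $l_i(\theta)=(\langle a_i,\theta\rangle-b_i)^2$ with $b_i^2\le B$.

In every case $H_i\le l_i(0)\le B$. We write

$$\lambda_*=\frac{n}{(n-1)B}.$$

For $K$-class cross-entropy with linear logits, $H_i$ is the entropy of the predicted distribution, so (a) holds with $B=\ln K$. In (b), $a_i$ is the feature vector multiplied by the label. This case includes the exponential and squared hinge losses. The logistic loss $\phi(t)=\ln(1+e^{-t})$ satisfies both (a) and (b) with $B=\ln2$.

## 3 Global Optimality for Convex Losses

The results of this section do not come from convexity of $F$. For the logistic loss with $a_1=e_1$ and $a_2=e_2$, we have $\partial_2^2F(\theta_1,0)=w_2/8+\lambda/16$. For every $\lambda>0$, this tends to $-\infty$ as $\theta_1\to-\infty$.

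Instead, we show that wherever a weight is negative, $F$ can be decreased by shrinking the model. Testing optimality along this direction is a familiar device, used for example in temperature scaling (Guo et al., 2017). Here it controls the sign of every individual weight.

**Lemma 2.** *Suppose Assumption 1 holds and $\lambda\le\lambda_*$. If some weight at $\theta$ is negative, then $\langle\nabla F(\theta),\theta\rangle>0$. In cases (a) and (b) we then also have $\langle\nabla F(\theta),\theta\rangle\ge c$.*

**Theorem 1.** *Suppose Assumption 1 holds and $\lambda\le\lambda_*$. Then every stationary point of (1) has non-negative weights and is a global minimizer.*

**Remark.** The same proof applies to $F+r$ for any convex regularizer $r$ minimized at $0$. However, convexity and $l_i(0)\le B$ alone do not suffice. Given any $\lambda>0$, take $l_1=\theta^2$ and $l_2=M(\theta-\tau)_+^2$, with $\tau>0$ and $\lambda(\tau^2-1)>2$. At $\theta=\tau+M^{-1/2}$, the weight $w_2$ is negative and bounded away from zero, and $l_2'=2\sqrt M$. So $F'<0$ there for large $M$. Since $F$ is coercive, it has a local minimizer further to the right, with value above $F(0)=0$.

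Algorithms return approximately stationary points, so we need a quantitative version.

**Proposition 1.** *Suppose Assumption 1(a) holds, each $l_i$ is $G$-Lipschitz, and $\lambda\le\lambda_*$. Then for all $\theta,\theta'\in\mathbb R^d$,*

$$
F(\theta)-F(\theta')\le\langle\nabla F(\theta),\theta-\theta'\rangle+2\lambda\big(B+G\|\theta'\|\big)\langle\nabla F(\theta),\theta\rangle_+ .
$$

**Corollary 1.** *Suppose the conditions of Proposition 1 hold.*

*(i) If $\|\theta\|\le R$ on $\Theta$ and $N_\Theta$ denotes the normal cone, then every $\theta\in\Theta$ satisfies*

$$F(\theta)-\min_\Theta F\le2R\big(1+\lambda(B+GR)\big)\,\mathrm{dist}\big(0,\nabla F(\theta)+N_\Theta(\theta)\big).$$

*(ii) For the logistic loss on $\mathbb R^d$, gradient flow from any initial point satisfies $F(\theta_t)\to\inf F$.*

By (i), the $O(\epsilon^{-4})$ stationarity guarantees of Yan et al. (2020) are also guarantees on the global optimality gap. For $\lambda\le1/B$ one can do better by confining $y$ to $[0,B]$.

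> **Algorithm 1.** Set $\theta_1=0$ and $y_1=0$. For $t=1,\dots,T$:
> 1. Draw $i$ uniformly and set $\hat w=1+\lambda(l_i(\theta_t)-y_t)$.
> 2. Set $\theta_{t+1}=\Pi_\Theta[\theta_t-\eta R^2\hat w\nabla l_i(\theta_t)]$.
> 3. Set $y_{t+1}=\Pi_{[0,B]}[y_t-\eta B^2(1-\hat w)]$.
>
> Output $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

**Theorem 2.** *Suppose Assumption 1 holds, $\lambda\le1/B$, and $\|\theta\|\le R$ and $\|\nabla l_i\|\le G$ on $\Theta$. Let $A=G^2R^2+B^2$, $T\ge2\lambda^2A$ and $\eta=(2AT)^{-1/2}$. Then*

$$\mathbb E[F(\bar\theta)]-\min_\Theta F\le4\sqrt{2A/T}.$$

This is the $O(\epsilon^{-2})$ rate of SGD on the unregularized risk. The proof combines the dual stochastic gradient method (see Levy et al., 2020) with a self-bounding argument in the style of Srebro et al. (2010). The bounds of Levy et al. (2020), which hold for general convex losses, carry an extra factor $\lambda\sup l_i$. In our setting that factor can be of order $\lambda GR$.

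Lemma 2 only rescales the predictions, so it also applies to non-linear models. Consider the penalized min-max objective

$$
F_{\rm rob}(\theta)=\max_{p\ge0,\ \mathrm E_n[p]=1}\Big\{\mathrm E_n[p\,l(\theta)]-\tfrac1{2\lambda}\mathrm E_n[(p-1)^2]\Big\}.
$$

**Proposition 2.** *Let $\theta=(U,W)$ be unconstrained. Suppose that for every $U$, the functions $W\mapsto l_i(U,W)$ satisfy Assumption 1 with the same $B$. If $\lambda\le\lambda_*$, then $F$ and $F_{\rm rob}$ have the same stationary points and take the same values at them.*

This covers every smooth network with a linear last layer that is trained with cross-entropy and $\lambda\le1/\ln K$.

## 4 Spurious Solutions and Hardness for Large Regularization

As soon as $\lambda$ exceeds $\lambda_*$, a local minimizer can be almost as bad as the zero model, even on separable data.

**Theorem 3.** *Let $\Theta=\mathbb R^d$ and $l_i(\theta)=\phi(\langle a_i,\theta\rangle)$. Suppose $\phi$ is non-increasing and is strictly decreasing where it is positive, with $\phi(0)=B>0$ and $\phi(+\infty)=0$.*

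*(i) If $\lambda>\lambda_*$, there are data in $\mathbb R$ for which $\inf F=0$ and $F$ has a local minimizer of value at least $(1-\frac1{2n})B$.*

*(ii) Let $\phi$ be the logistic loss, $n\ge3$ and $\lambda>\frac n{(n-2)\ln2}$. There are separable data in $\mathbb R^2$ on which gradient flow from $0$ converges to a strict local minimizer that misclassifies $n-2$ examples.*

*Spurious stationary points also exist for every $\lambda>\lambda_*$ with $K$-class cross-entropy and with least squares.*

The next result shows that the difficulty is not specific to local methods.

**Theorem 4.** *Let $\phi$ be as in Assumption 1(b), with $\phi(+\infty)=0$, and fix $\lambda>1/B$. There is $\gamma>0$ such that it is NP-hard to estimate $\inf_{\mathbb R^d}F$ within additive error $\gamma$, given integer vectors $a_1,\dots,a_n$.*

**Corollary 2.** *Consider the logistic loss and a fixed rational $\lambda>0$. If $\lambda\le1/\ln2$, an $\epsilon$-minimizer of $F$ on $\mathbb R^d$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$. If $\lambda>1/\ln2$, this is NP-hard for some constant $\epsilon$.*

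## 5 Global Optimality for Truncated Losses

In this section $\phi$ is the logistic loss, $\alpha\ge1$, and

$$
l_i(\theta)=\chi(\langle a_i,\theta\rangle),\qquad\chi(t)=\alpha\ln\big(1+\phi(t)/\alpha\big).
$$

We set $B=\chi(0)\le\ln2$ and define $\lambda_*$ as before. Let

$$
C_0=\max_t\frac t{1+e^t}=0.2784\ldots,\qquad\omega_0=\frac{C_0}{1-1/e}=0.4405\ldots
$$

The variance term outweighs the concavity of the truncation on every example whose weight is at most $\lambda\alpha$. We therefore need two-sided bounds on the weights, and shrinking the model again provides them.

**Lemma 3.** *Suppose*

$$
\lambda\le\lambda_*\qquad\text{and}\qquad\lambda\alpha^2\Big(1-e^{-1+(1+1/\lambda)/\alpha}\Big)\ge C_0\,n.\tag{4}
$$

*If $\langle\nabla F(\theta),\theta\rangle\le0$, then $0\le w_i\le\lambda\alpha$ for all $i$.*

**Theorem 5.** *Under (4), every stationary point of (1) is a global minimizer, for every data set.*

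The first condition in (4) is necessary, by Theorem 3(i) applied to $\chi$. For fixed $\lambda$ and large $n$, the second holds whenever $\lambda\alpha^2/n$ tends to a limit above $\omega_0$. It has the following converse.

**Theorem 6.** *Fix $\lambda>0$, and let $n\to\infty$ with $\lambda\alpha^2/n\to\omega>0$. For all large $n$, there are data in dimension at most two for which the unconstrained problem has*

*(i) a spurious stationary point, if $\omega<\omega_0/2$;*

*(ii) a spurious stationary point, if $\omega<\omega_0$ and $\lambda$ is smaller than a positive constant depending on $\omega$;*

*(iii) a spurious local minimizer, if $\omega\le0.01$.*

## 6 Application to Logistic Regression

Yan et al. (2020) tune $\lambda$ over $\{10^{-5},\dots,10^2\}$ on four training sets, each with more than $25{,}000$ examples. Our results classify this grid without reference to the data.

With the logistic loss, Theorem 1 applies to every grid value up to $\lambda=1$, since $1/\ln2=1.44\ldots$. The values $10$ and $100$ lie in the NP-hard regime.

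With the truncated loss, $\alpha^2\ge10n$ and $\alpha\ge500$. For $\lambda\ge0.05$, the left side of the second condition in (4) is at least $0.5(1-e^{-0.958})n>0.30\,n$. So there is no spurious stationary point for

$$0.05\le\lambda\le1/\ln2 .$$

Conversely, for $\alpha=\sqrt{10n}$ and large $n$, Theorems 3 and 6 give spurious points at every fixed $\lambda\le0.022$ and every fixed $\lambda>1/\ln2$. Hence, for large $n$, exactly two grid values are free of spurious points on all data, namely $0.1$ and $1$. The negative results are worst-case statements and do not assert that spurious points occur on these four data sets.

## 7 Conclusion

For standard convex losses, the inf-projection form of variance regularization is free of spurious stationary points on all data exactly when $\lambda\le n/((n-1)B)$. For logistic regression, the limit of this threshold is also the boundary of tractability. For the truncated logistic loss, a variance penalty of order $n/\alpha^2$ is necessary and, below the upper threshold, sufficient to remove the spurious points caused by truncation. We determined the best constant that is valid for all $\lambda$. For an individual $\lambda$, our bounds on this constant differ by a factor of two.

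## A Proofs for Section 3

### A.1 Proof of Lemma 2

Let $\sigma=\langle\nabla F(\theta),\theta\rangle=\mathrm E_n[wl]-\mathrm E_n[wH]$. A negative weight $w_i$ gives $c>l_i\ge0$. Put $\nu=\mathrm E_n[w_-]$ and $P=\mathrm E_n[w_+^2]/\lambda$. The vector $w_+$ has mean $1+\nu$ and at most $n-1$ non-zero entries. By the Cauchy–Schwarz inequality and $l=c+w/\lambda$,

$$
P\ge\frac{n(1+\nu)^2}{(n-1)\lambda}\ge(1+\nu)^2B,\qquad\mathrm E_n[wl]\ge c+P.\tag{5}
$$

In cases (a) and (b) it therefore suffices to show $\mathrm E_n[wH]\le P$.

**Case (a).** We have $\mathrm E_n[wH]\le B\,\mathrm E_n|w|=(1+2\nu)B\le P$.

**Case (b).** Here $H_i=H(t_i)$, where $t_i=\langle a_i,\theta\rangle$ and $H(t)=\phi(t)-t\phi'(t)$. Clearly $H(t)\ge0$ for $t\ge0$. For $s<t\le0$, the inequality $\phi(t)-\phi(s)\ge\phi'(s)(t-s)$ gives

$$H(t)-H(s)\ge-t\big(\phi'(t)-\phi'(s)\big)\ge0.$$

Let $i$ minimize $H_i$ among the examples with negative weight.

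If $H_i\ge0$, then $\mathrm E_n[wH]\le\mathrm E_n[w_+H]\le(1+\nu)B\le P$.

If $H_i<0$, then $t_i<0$. Every $j$ with $w_j\ge0$ has $l_j>l_i$, hence $t_j<t_i$ and $H_j\le H_i$. So $w_j(H_j-H_i)\le0$ for all $j$, and $\mathrm E_n[wH]\le H_i<0$.

**Case (c).** Let $r_i=\langle a_i,\theta\rangle-b_i$, so that $\langle\nabla l_i,\theta\rangle=2l_i+2r_ib_i$. Put $m=\mathrm E_n|w|=1+2\nu$. Then $\mathrm E_n[|w|l]\le mc+P$. By (5) and the Cauchy–Schwarz inequality,

$$
\sigma/2\ge c+P-\sqrt B\,\mathrm E_n\big[|w|\sqrt l\big]\ge c+P-\sqrt{Bm(mc+P)}.
$$

By (5), $P(P-Bm)\ge\nu^2(1+\nu)^2B^2$. The AM–GM inequality now gives

$$
\begin{aligned}
(c+P)^2-BmP&=c^2+P(P-Bm)+2cP\\
&\ge2cB\nu(1+\nu)+2cB(1+\nu)^2\\
&=2(1+\nu)mBc>m^2Bc.
\end{aligned}
$$

Hence $\sigma>0$. ∎

### A.2 Proof of Theorem 1

Taking $\theta'=0$ in Definition 1 gives $\langle\nabla F(\theta),\theta\rangle\le0$. So $w\ge0$ by Lemma 2. For any $\theta'\in\Theta$, identity (2) and convexity of the losses give

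$$F(\theta')-F(\theta)\ge\mathrm E_n[w\delta]\ge\langle\nabla F(\theta),\theta'-\theta\rangle\ge0.\qquad∎$$

### A.3 Proofs of Proposition 1 and Corollary 1

Let

$$D_i=\delta_i-\langle\nabla l_i(\theta),\theta'-\theta\rangle=l_i(\theta')-H_i(\theta)-\langle\nabla l_i(\theta),\theta'\rangle.$$

The first expression shows $D_i\ge0$, and the second shows $D_i\le2(B+G\|\theta'\|)$. By (2),

$$F(\theta')-F(\theta)\ge\langle\nabla F(\theta),\theta'-\theta\rangle+\mathrm E_n[wD].$$

By Lemma 2, any negative weight satisfies $w_i\ge-\lambda c\ge-\lambda\langle\nabla F(\theta),\theta\rangle_+$. This proves the proposition.

For part (i) of the corollary, let $v\in\nabla F(\theta)+N_\Theta(\theta)$. Then $\langle\nabla F(\theta),\theta-\theta''\rangle\le\|v\|\,\|\theta-\theta''\|$ for all $\theta''\in\Theta$. Apply this with $\theta''$ a minimizer and with $\theta''=0$.

For part (ii), we have $\int_0^t\|\nabla F(\theta_s)\|^2ds\le F(\theta_0)$. Hence $\|\theta_t-\theta_0\|\le\sqrt{tF(\theta_0)}$, the flow exists for all time, and $\liminf_{t\to\infty}t\|\nabla F(\theta_t)\|^2=0$. So along a sequence of times, the right side of Proposition 1 tends to $0$ for each fixed $\theta'$. Since $F(\theta_t)$ is non-increasing, its limit is at most $F(\theta')$. ∎

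### A.4 Proof of Theorem 2

The $i$-th summand of $f$ equals $y+(\hat w_i^2-1)/(2\lambda)$, where $\hat w_i=1+\lambda(l_i(\theta)-y)$. For $y\le B\le1/\lambda$, the function $\hat w_i$ is convex and non-negative. So on $\Theta\times[0,B]$, the function $f$ is jointly convex and non-decreasing in each loss. In particular, $F^*:=\min_\Theta F\le f(0,B)\le B$.

A minimizer of $F$ has $\mathrm E_n[l]\le F^*\le B$. Hence $F^*$ is also the minimum of $f$ on $\Theta\times[0,B]$.

In the coordinates $(\theta/R,\,y/B)$, Algorithm 1 is projected SGD on $f$ with step size $\eta$. The initial squared distance to a minimizer is at most $2$. Since $\hat w\ge0$, the second moment of the stochastic gradient is at most

$$
A\big(1+\mathrm E_n[\hat w^2]\big)=A\big(2+2\lambda(f-y)\big)\le A\big(4+2\lambda(f-F^*)\big).
$$

Let $\Delta=\frac1T\sum_t\mathbb E[f(\theta_t,y_t)]-F^*$. Telescoping the squared distances to the minimizer gives

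$$\Delta\le\frac1{\eta T}+\eta A(2+\lambda\Delta)\le2\sqrt{2A/T}+\Delta/2.$$

Finally, $F(\bar\theta)\le f(\bar\theta,\bar y)$ for the average $\bar y$ of the $y_t$, and Jensen's inequality applies. ∎

### A.5 Proof of Proposition 2

The maximizer in $F_{\rm rob}$ is unique and has the form $p=\lambda(l-c')_+$. By Danskin's theorem, $\nabla F_{\rm rob}=\mathrm E_n[p\nabla l]$. If $w\ge0$, then $p=w$, and the values and gradients of the two objectives agree. So it suffices to show $w\ge0$ at the stationary points of both.

For $F$, this is Lemma 2 applied to the variable $W$.

For $F_{\rm rob}$, suppose some $l_i<c'$. Then $c'>0$ and $p$ has at most $n-1$ non-zero entries. Defining $H$ with respect to $W$, we get

$$\langle\nabla_WF_{\rm rob},W\rangle=c'+\mathrm E_n[p^2]/\lambda-\mathrm E_n[pH]\ge c'+\frac n{(n-1)\lambda}-B>0.$$

Thus $l\ge c'$ at a stationary point. Then $\mathrm E_n[p]=1$ forces $c'=c$ and $w=p\ge0$. ∎

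## B Proofs for Section 4

### B.1 Proof of Theorem 3

**Part (i).** Take $a_1=1$ and $a_2=\dots=a_n=\eta$, and call the objective $F_\eta$. With $\rho=B-\phi(\theta)$,

$$F_0(\theta)=B-\frac\rho n+\frac{\lambda(n-1)}{2n^2}\rho^2.$$

This quadratic is minimized at $\rho=n/((n-1)\lambda)\in(0,B)$. So $F_0$ has a unique minimizer, with value $B-\rho/(2n)>(1-\frac1{2n})B$.

Since $F_\eta\to F_0$ locally uniformly, $F_\eta$ has a local minimizer with nearly this value for small $\eta>0$. On the other hand, $F_\eta(\theta)\to0$ as $\theta\to+\infty$.

**Part (ii).** Take $a_1=e_1$, $a_2=e_2$ and $a_3=\dots=a_n=\eta(1,-2)$. For $\eta>0$, the vector $(3,1)$ separates the data.

The function $F_0$ is a strictly convex quadratic in $(\phi(\theta_1),\phi(\theta_2))$. It is minimized when both entries equal $B-n/((n-2)\lambda)\in(0,B)$. So $F_0$ has a unique stationary point $\theta^*=(t^*,t^*)$, where $t^*>0$ and the Hessian is positive definite. The gradient flow of $F_0$ from $0$ stays on the diagonal and converges to $\theta^*$.

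Now $F_\eta\to F_0$ in $C^2$ on compact sets. For small $\eta$, the function $F_\eta$ is therefore strongly convex on a fixed ball around $\theta^*$, with minimizer $\theta_\eta\to\theta^*$. By continuous dependence on $\eta$, its flow from $0$ enters the concentric ball of one third the radius. From then on, the distance to $\theta_\eta$ decreases to $0$. Since $\langle(1,-2),\theta^*\rangle<0$, the limit misclassifies examples $3,\dots,n$.

**Cross-entropy.** Use the scalar features of part (i), give every example label $1$, and let the logits be $a_iW$ with $W\in\mathbb R^K$. On the line $W=\theta e_1$, the loss is the margin loss $\ln(1+(K-1)e^{-t})$, to which part (i) applies. On this line the entries of $\nabla F$ sum to zero, and the last $K-1$ of them are equal. So the point from part (i) is stationary in $\mathbb R^K$.

**Least squares.** Take $(a_1,b_1)=(1,0)$ and $(a_i,b_i)=(0,\sqrt B)$ for $i\ge2$. Then $F'(0)=0$ and $F''(0)=\frac2n(1-\lambda/\lambda_*)<0$. ∎

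### B.2 Proof of Theorem 4

We use the following result (Håstad, 2001). There are constants $0<\beta_1<\beta_2<1$ such that it is NP-hard to distinguish $N$-vertex graphs having a vertex cover of size at most $\beta_1N$ from those in which every vertex cover has size at least $\beta_2N$.

**Constants.** For $a\ge0$ and $b>1/(\lambda B)$, define

$$V(a,b)=\min_{c'}\Big\{c'+\tfrac1{2\lambda}+\tfrac\lambda2\big(ac'^2+b(B-c')^2\big)\Big\}.$$

The minimizer is $(bB-1/\lambda)/(a+b)\in(0,B)$. So $V$ is continuous and strictly increasing in each argument. Also $V(0,1)=B$.

Choose a rational $u\in(1/(\lambda B),1)$ and put $u'=(1+u)/2$. Choose a rational $q\in(0,\frac{1-u}4]$ with $V(q,u)<V(0,u')$. Let $V_j=V(\beta_jq,u)$ and $\gamma=(V_2-V_1)/5$. Finally, choose a rational $\kappa\in(0,\frac{1-u}4]$ with $\lambda\kappa B^2/2\le\gamma$. Note that $V_2<V(0,u')<B$.

**Data.** Given a graph with edge set $\mathcal E\ne\emptyset$, write $\theta=(s,x_1,\dots,x_N)$. We specify the examples by their margins, which are integer linear forms in $\theta$.

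| Type | Margin | Fraction of the data |
|---|---|---|
| zero | $0$ | $u$ |
| anchor | $s$ | $1-u-q-\kappa$ |
| vertex $j$ | $s+Nx_j$ | $q/N$ each |
| edge $\{j,k\}$ | $N^3(x_j+x_k-s)$ | $\kappa/\lvert\mathcal E\rvert$ each |

Repeating examples realizes these fractions with $n=O(N|\mathcal E|)$. The zero and anchor examples together have fraction at least $u'$.

**Completeness.** Suppose there is a cover of size at most $\beta_1N$. Let $c'$ attain $V_1$, and choose $s>0$ with $\phi(s)=c'$. Set $x_j=s$ on the cover and $x_j=0$ elsewhere.

The anchors and the vertices outside the cover have loss $c'$. The vertices in the cover have loss in $[0,c']$, and the edges have loss in $[0,B]$. By (3), $F\le V_1+\lambda\kappa B^2/2\le V_1+\gamma$.

**Soundness.** Suppose every cover has size at least $\beta_2N$. We show that $F(\theta)\ge V_2-o(1)$ uniformly in $\theta$ as $N\to\infty$.

We may assume $F(\theta)\le B$. Then $\mathrm E_n[l]\le B$ and $c\in[-1/\lambda,\,B-1/\lambda]$. Each edge loss is at most $BN^2/\kappa$. We have $\phi'(0)<0$, and $\phi(t)\ge|\phi'(0)|\,|t|$ for $t<0$. So every edge satisfies

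$$x_j+x_k\ge s-O(1/N).$$

If $s\le N^{-1/2}$, the anchors have loss at least $B-o(1)$. Evaluating (3) at $c$ and keeping only the zero and anchor terms gives $F\ge V(0,u')-o(1)$.

If $s>N^{-1/2}$, then $\{j:x_j\ge s/3\}$ is a vertex cover for large $N$. Its examples have margin at least $\sqrt N/3$, and hence loss $o(1)$. Keeping only these terms and the zero terms in (3) gives $F\ge V_2-o(1)$.

For large $N$, the optimal values in the two cases therefore differ by at least $3\gamma$. An estimate with error $\gamma$ distinguishes them. ∎

### B.3 Proof of Corollary 2

Hardness follows from Theorem 4. Now let $\lambda\le1/\ln2$. As in Section A.4, it suffices to minimize the convex function $f$ on $\mathbb R^d\times[0,B]$, where it is non-increasing in each margin. It remains to bound the norm of a near-minimizer.

Take any $(\theta,y)$ with $f\le B$. Its margins satisfy $t_i\ge-nB$. For a small rational $\epsilon'>0$, round $\min\{t_i,\ln(1/\epsilon')\}$ down to a multiple $m_i$ of $\epsilon'$. Replacing each $t_i$ by $m_i$ raises each loss by at most $2\epsilon'$, and so raises $f$ by $O(n\epsilon')$.

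The polyhedron $\{\theta':\langle a_i,\theta'\rangle\ge m_i\text{ for all }i\}$ contains $\theta$. It therefore contains a point whose bit size is polynomial in the input size and $\log(1/\epsilon')$. So the search can be restricted to a ball whose radius has polynomial bit size, and the ellipsoid method applies (Grötschel et al., 1988). ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 3

Let $t_i=\langle a_i,\theta\rangle$ and $k_i=t_i\chi'(t_i)$, so that $\mathrm E_n[wk]=\langle\nabla F(\theta),\theta\rangle\le0$. With $H(t)=\phi(t)-t\phi'(t)\in[0,\ln2]$,

$$k_i=\frac{t_i\phi'(t_i)}{1+\phi(t_i)/\alpha}=\alpha\Big(1-\frac{\alpha+H(t_i)}{\alpha+\phi(t_i)}\Big).$$

The first expression gives $k_i\ge-C_0$. The second gives

$$
\alpha\big(1-e^{(B-l_i)/\alpha}\big)\le k_i\le\alpha\big(1-e^{-l_i/\alpha}\big).\tag{6}
$$

**Lower bound on the weights.** Suppose some weight is negative. Then $c>0$, and so $k_c:=\alpha(1-e^{-c/\alpha})>0$.

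If $w_i<0$, then $l_i<c$, and (6) gives $w_i(k_i-k_c)\ge0$.

If $w_i\ge0$, put $x=(w_i/\lambda-B)/\alpha$ and $b=B/\alpha\in(0,1]$. We use the inequality

$$(x+b)(1-e^{-x})\ge bx\qquad(x\in\mathbb R,\ 0\le b\le1).$$

It is affine in $b$, it is clear at $b=0$, and at $b=1$ it reads $1+x\le e^x$. Since $w_i=\lambda\alpha(x+b)$, (6) gives

$$w_i(k_i-k_c)\ge e^{-c/\alpha}\lambda\alpha^2(x+b)(1-e^{-x})\ge e^{-c/\alpha}B(w_i-\lambda B).$$

There are at most $n-1$ non-negative weights, and their sum exceeds $n\ge(n-1)\lambda B$. Summing over all $i$ yields $\mathrm E_n[wk]\ge k_c>0$, a contradiction.

**Upper bound on the weights.** Since $w\ge0$, we have $w_ik_i\le C_0\sum_{j\ne i}w_j\le C_0n$ for every $i$. Suppose $w_i>\lambda\alpha$. Then $l_i>c+\alpha\ge\alpha-1/\lambda$. By (6) and $B\le1$,

$$k_i>\alpha\big(1-e^{-1+(1+1/\lambda)/\alpha}\big).$$

Now (4) gives $w_ik_i>C_0n$, a contradiction. ∎

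### C.2 Proof of Theorem 5

Let $\theta$ be stationary. Let $\theta'$ minimize $F$ on the intersection of $\Theta$ with an arbitrary closed ball centered at $0$, and let $w'$ be its weights. It suffices to show $F(\theta')\ge F(\theta)$. Both points are stationary on convex sets containing $0$, so Lemma 3 applies to both.

Convexity of $\phi$ gives $\langle\nabla l_i(\theta),\theta'-\theta\rangle\le\alpha(e^{\delta_i/\alpha}-1)$. Since $w\ge0$, stationarity of $\theta$ implies

$$\mathrm E_n[we^{\delta/\alpha}]\ge1.\tag{7}$$

Put $\bar\delta=\mathrm E_n[\delta]$, and let

$$z_i=\frac{w_i}{\lambda\alpha}\in[0,1],\qquad x_i=\frac{\delta_i-\bar\delta}\alpha=\frac{w_i'-w_i}{\lambda\alpha}\le1-z_i.$$

Then $z_ie^{(x_i)_+}\le z_ie^{1-z_i}\le1$. Taylor's bound $e^x\le1+x+\frac12x^2e^{x_+}$ therefore gives

$$w_ie^{x_i}\le w_i(1+x_i)+\tfrac{\lambda\alpha}2x_i^2.$$

Averaging over $i$ and using (7), we obtain

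$$
1-\frac{\bar\delta}\alpha\le e^{-\bar\delta/\alpha}\le\mathrm E_n[we^x]\le1-\frac{\bar\delta}\alpha+\frac1\alpha\Big(\mathrm E_n[w\delta]+\frac\lambda2\mathrm{Var}_n(\delta)\Big).
$$

By (2), the last bracket is $F(\theta')-F(\theta)$, so this difference is non-negative. ∎

### C.3 Proof of Theorem 6

**A criterion.** Direct differentiation gives

$$\Gamma(t):=\frac{\chi''(t)}{\chi'(t)^2}=\big(1+\phi(t)/\alpha\big)e^t-\frac1\alpha.$$

Given $t,v\in\mathbb R^n$, take the data $a_i=(t_i,\,v_i/\chi'(t_i))$. At $\theta=(1,0)$ the weights depend only on $t$, and

$$
\partial_1F=\mathrm E_n[wk],\qquad\partial_2F=\mathrm E_n[wv],\qquad\partial_2^2F\le\mathrm E_n\big[(w\,\Gamma(t)+\lambda)v^2\big].\tag{8}
$$

If the first two quantities vanish and the third is negative, then $(1,0)$ is a spurious stationary point.

Call an example an *outlier of size $z>0$* if $\chi(t_i)=z\alpha$. Since $\alpha/n\to0$, one or two outliers change $\mathrm E_n[l]$ by $o(1)$. So an outlier has $w_i\sim\lambda\alpha z$. By (6) and the formula for $\Gamma$,

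$$\frac{w_ik_i}n\to\omega z(1-e^{-z}),\qquad w_i\Gamma(t_i)+\lambda\to\lambda(1-z).$$

These limits are uniform for $z$ in compact subsets of $(0,\infty)$. Let $t_0$ be the point where $t_0\phi'(t_0)=-C_0$.

**Part (i).** Take two outliers of size $z$ and $n-2$ margins equal to $t_0$. Then

$$\partial_1F\to2\omega z(1-e^{-z})-C_0.$$

This limit is strictly increasing in $z$. Since $\omega<\omega_0/2$, it vanishes at some $z^*>1$. By the intermediate value theorem, $\partial_1F=0$ at some $z_n\to z^*$. Let $v$ be $+1$ and $-1$ on the two outliers and $0$ elsewhere. Then (8) gives $\partial_2F=0$, and $\partial_2^2F<0$ for large $n$.

**Part (ii).** Take one outlier, with index $1$. Add a group of $n_g=\lfloor\sqrt\lambda\,n\rfloor$ margins equal to $\ln\lambda$, and set the remaining margins equal to $t_0$.

As $n\to\infty$, the weight $w_g$ of the group tends to a limit $\bar w_\lambda$, and $\partial_1F\to\omega z(1-e^{-z})-C_\lambda$ for some constant $C_\lambda$. The losses and the values $k_i$ in the group are $O(|\ln\lambda|)$ for small $\lambda$. Hence $\bar w_\lambda\to1$ and $C_\lambda\to C_0$ as $\lambda\to0$.

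Since $\omega<\omega_0$, the root $z_\lambda$ of the limiting equation tends to some $z^*>1$ as $\lambda\to0$. As in part (i), we can choose $z_n\to z_\lambda$ so that $\partial_1F=0$.

Set $v_1=n/w_1$, set $v_i=-n/(n_gw_g)$ on the group, and set $v_i=0$ elsewhere. Then $\partial_2F=0$. As $n\to\infty$, the upper bound on $\partial_2^2F$ in (8) tends to

$$\frac{1-z_\lambda}{\omega z_\lambda^2}+\sqrt\lambda\,\frac{1+\bar w_\lambda}{\bar w_\lambda^2}.$$

This is negative for small $\lambda$.

**Part (iii).** Let $M=2/\omega$, and take the scalar data $a_1=-\alpha M$ and $a_2=\dots=a_n=1$. Uniformly on $[0,1]$,

$$F(\theta)\to F_\infty(\theta):=\phi(\theta)+\tfrac\omega2\ln^2(1+M\theta).$$

Put $\tau=(e-1)/M\le\omega$. We have $F_\infty'(0)=-\frac12$ and $F_\infty'(\tau)\ge-\frac12+\frac2e>0$. So the minimum of $F_\infty$ on $[0,\tau]$ lies strictly below its values at both endpoints. This minimum is at least $\phi(0.01)>0.68$.

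For large $n$, the function $F$ therefore has a local minimizer in $(0,\tau)$ with value above $0.6$. It is not global, because

$$F_\infty(1)\le\phi(1)+0.005\ln^2(201)<0.46.\qquad∎$$
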